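\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Rs}{R^{\mathrm{st}}_n}
\newcommand{\Rn}{R^{\mathrm{ns}}_n}

\title{Minimax Limits of the Sample Mean in\\ Exponential Families of Finite Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi and Watanabe showed that the sample mean of the generator is asymptotically efficient at each point of an exponential family of transition matrices on a finite set. We determine how much its worst-case mean square error can be improved. Over the whole family, the minimax error for the expectation parameter always has order $n^{-\alpha}$ for some $\alpha\in[0,1]$, and the sample mean attains this order. One parameter forces $\alpha=1$, while every $\alpha\in[0,1]$ occurs with two parameters and four states. We then take one parameter ranging over a closed interval, $k$ states, and any length $n\ge2k$. After fewer than $k$ transitions are discarded, the sample mean, projected to the parameter range, is minimax within a factor $O(k)$ for the worst initial state and $O(k^3/\log k)$ for the stationary chain. Examples show that both orders are optimal in this class.
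\end{abstract}

\noindent{\bf MSC:} 62M05, 62C20.\\
{\bf Keywords:} exponential family, expectation parameter, minimax rate, modulus of continuity, Perron--Frobenius eigenvalue.

\section{Introduction}
In an exponential family of distributions on a finite set, the sample mean has two good properties. It is efficient at each parameter, and its mean square error is $O(1/n)$ uniformly over the family. Hayashi and Watanabe \cite{HW} extended the first property to the exponential families of transition matrices of Nakagawa and Kanaya \cite{NK} and Nagaoka \cite{Na}. They proved that the sample mean of the generator attains the Cram\'er--Rao bound for the expectation parameter to first order.

Their remainder term, however, contains a derivative of a Perron--Frobenius eigenvector, and it is not controlled uniformly in the parameter. A single family can contain chains that mix arbitrarily slowly, and an observer who does not know the parameter cannot tell from this bound whether $n$ is large enough. Two problems therefore remain: (1) to find the best rate that can be guaranteed over a whole family, and (2) to find how much another estimator can gain over the sample mean at a given length.

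This paper answers both. For (1), we show that the minimax mean square error always has the order of a pure power $n^{-\alpha}$, with no logarithmic correction, and that the sample mean attains it. The exponent is $1$ in every one-parameter family. With two parameters, it can be any real number in $[0,1]$, even for positive reversible transition matrices on four states. Thus the $1/n$ rate of \cite{HW} cannot in general be made uniform by any estimator, and a whole scale of nonparametric rates appears in an analytic two-dimensional model.

For (2), we consider one parameter ranging over a closed interval, and we modify the sample mean by discarding fewer than $k$ transitions, where $k$ is the number of states. For $n\ge2k$, the possible gain is then bounded in terms of $k$ alone. Its largest value has order $k$ for the worst initial state. For the stationary chain it has the larger order $k^3/\log k$, because the first observation carries information on the parameter. This information contributes only a bounded term to the Fisher information, so it is invisible in the first-order theory.

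Our method compares the risk with a modulus of continuity, as Donoho and Liu \cite{DL} did for independent observations. The closest earlier result for Markov chains is due to Moulos and Anantharam \cite{MA}. Their estimates give the uniform order $1/n$ for one-parameter families with a one-input generator, under conditions on the support. Appendix \ref{sA} describes the relation with these and other papers.

Section \ref{s2} fixes the notation and states the theorems. Section \ref{s3} introduces the modulus and bounds the error of the sample mean. Section \ref{s4} gives the lower bounds. Section \ref{s5} treats problem (1), and Section \ref{s6} constructs the extremal families for problem (2). Two technical lemmas are proved in Appendix \ref{sB}.

\section{Summary of results}\label{s2}
Let $\cX$ have $k\ge2$ elements, let $A$ be an irreducible non-negative matrix on $\cX$, and let $g=(g_1,\dots,g_d)$ consist of real functions on $\cX^2$. For $\theta\in\R^d$, put
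\begin{equation}\label{e:bar}
\overline W_\theta(x|x'):=A(x|x')e^{\theta\cdot g(x,x')}.
\end{equation}
Let $e^{\phi(\theta)}$ be its Perron--Frobenius eigenvalue, and let $v_\theta$ be a positive eigenvector of its transpose. The \emph{exponential family} with generator $g$ consists of the transition matrices
\begin{equation}\label{e:W}
W_\theta(x|x'):=e^{-\phi(\theta)}v_\theta(x)\overline W_\theta(x|x')v_\theta(x')^{-1}.
\end{equation}
Replacing $A$ by $W_0$ only shifts $\phi$ by a constant, so this is the definition of \cite{HW}. As there, we assume that the generator is linearly independent: no non-zero combination of the $g_j$ has the form $f(x)-f(x')+c$ on the support of $A$. The \emph{expectation parameter} is $\eta(\theta):=\nabla\phi(\theta)$.

We observe $X_1,\dots,X_{n+1}$. Let $P_\theta$ be the stationary distribution of $W_\theta$. We write $\PP_\theta,\E_\theta$ for the law and the expectation when $X_1\sim P_\theta$, and $\PP_{\theta,x},\E_{\theta,x}$ when $X_1=x$. The sample mean is
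\[
S_n:=\frac1n\sum_{i=1}^n g(X_{i+1},X_i).
\]
For a parameter set $\Theta$ and an estimator $T$, the stationary and non-stationary risks are
\[
\Rs[T]:=\sup_{\theta\in\Theta}\E_\theta\|T-\eta(\theta)\|^2,\qquad
\Rn[T]:=\sup_{\theta\in\Theta}\max_{x\in\cX}\E_{\theta,x}\|T-\eta(\theta)\|^2 .
\]
Clearly $\Rs[T]\le\Rn[T]$. Their infima over all estimators, biased or not, are denoted by $\Rs$ and $\Rn$. Logarithms are natural.

\subsection{Minimax rate of a fixed family}
Here $\Theta=\R^d$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for large $n$. These constants may depend on the family.

\begin{theorem}\label{T1}
For every exponential family there is $\alpha\in[0,1]$ such that
\[
\Rs\asymp\Rn\asymp\Rs[S_n]\asymp\Rn[S_n]\asymp n^{-\alpha}.
\]
The exponent $\alpha$ belongs to the subfield of $\R$ generated by the values of $g_1,\dots,g_d$. It equals $1$ if and only if the Fisher information matrix $\nabla^2\phi$ is bounded on $\R^d$. When $d=1$, we always have $\alpha=1$, and
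\begin{equation}\label{e:d1}
\lim_{n\to\infty}n\Rs=\lim_{n\to\infty}n\Rs[S_n]=\max_{\theta\in\R}\phi''(\theta).
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
Every $\alpha\in[0,1]$ is the exponent of a two-parameter exponential family of positive reversible transition matrices on four states. The exponents of the families with integer-valued generators are exactly the rational numbers in $[0,1]$.
\end{theorem}

\subsection{Largest gain at a finite length}
Here $d=1$, and $\Theta$ is a closed interval with non-empty interior, possibly unbounded. Let $\Pi$ be the identity if $\Theta=\R$, and the nearest-point map to the closure of $\eta(\Theta)$ otherwise. On $\eta(\R)$, it agrees with the relative entropy projection used in \cite[Section 8.3]{HW}.

We cut the trajectory into closed paths. Put $b_1:=n+1$. Given $b_i$, let $a_i$ be the first time at which the chain visits the state $X_{b_i}$. Stop if $a_i=1$, and otherwise put $b_{i+1}:=a_i-1$. The states $X_{b_i}$ are distinct, so there are at most $k$ pieces $[a_i,b_i]$. Together they contain $N\ge n-k+1$ transitions. For $n\ge2k$, define the \emph{trimmed sample mean}
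\[
\hat S_n:=\frac1N\sum_i\sum_{l=a_i}^{b_i-1}g(X_{l+1},X_l).
\]
It does not change when $f(x)-f(x')$ is added to $g$, and it satisfies
\begin{equation}\label{e:trim}
|\hat S_n-S_n|\le\frac kn(\max g-\min g).
\end{equation}

\begin{theorem}\label{T3}
There is an absolute constant $C$ such that, for every one-parameter exponential family on $k$ states, every interval $\Theta$ as above, and every $n\ge2k$,
\[
\Rn[\Pi\hat S_n]\le Ck\,\Rn,\qquad
\Rs[\Pi\hat S_n]\le C\frac{k^3}{\log k}\,\Rs .
\]
\end{theorem}

\begin{theorem}\label{T4}
There are absolute constants $c>0$ and $k_0$ with the following properties for all $k\ge k_0$ and $n\ge2k$.
\begin{itemize}
\item[(1)] Some one-parameter family on at most $k$ states, with $\Theta=\R$, satisfies $\Rn[T]\ge ck\,\Rn$ for both $T=S_n$ and $T=\hat S_n$.
\item[(2)] Some one-parameter family on at most $k$ states, with a compact interval $\Theta$, satisfies $\Rs[T]\ge c\,(k^3/\log k)\,\Rs$ for both $T=\Pi S_n$ and $T=\Pi\hat S_n$.
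\end{itemize}
These families depend on $k$ and $n$.
\end{theorem}

\section{Modulus of continuity and upper bound}\label{s3}
\subsection{Information quantities}
The function $\phi$ is analytic because the Perron--Frobenius eigenvalue is simple. By \cite[Lemmas 4.1 and 5.1]{HW}, its Hessian is positive definite and $\eta(\theta)=\E_\theta\, g(X_2,X_1)$. In particular, $\eta$ is bounded.

In this section and the next, $d=1$ and $\Theta$ is an interval as above. By \cite[Section 6.1]{HW},
\begin{align}
\sum_xP_\theta(x)D(\PP_{\theta,x}\|\PP_{\theta',x})
&=n\bigl[(\theta-\theta')\eta(\theta)-\phi(\theta)+\phi(\theta')\bigr]\nonumber\\
&\le n(\theta'-\theta)(\eta(\theta')-\eta(\theta)),\label{e:KL}
\end{align}
where the inequality follows from convexity. We say that a segment $[\theta,\theta+t]\subset\Theta$ has \emph{length} $t$ and \emph{increment} $\Delta=\eta(\theta+t)-\eta(\theta)$. For $r>0$, define
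\[
\omega(r):=\sup\{\Delta\mid\text{some segment in $\Theta$ has length $t$, increment $\Delta$, and }t\Delta\le r\}.
\]

\begin{lemma}\label{L:mod}
(1) $\omega(ar)^2\le4a\,\omega(r)^2$ for $a\ge1$.

(2) $\omega(r)^2/r\le\sup_\Theta\phi''$, and $\omega(r)^2/r\to\sup_\Theta\phi''$ as $r\to0$.
\end{lemma}

\begin{proof}
(1) Cut a segment with $t\Delta\le ar$ into $l=\lceil\sqrt a\,\rceil$ parts of equal increment. One part has length at most $t/l$. Hence $\Delta/l\le\omega(r)$, and $l^2\le4a$.

(2) Every segment satisfies $\Delta^2\le t\Delta\sup_\Theta\phi''$. Conversely, fix an interior point $\theta$. For small $r$, choose $t$ so that $[\theta,\theta+t]$ satisfies $t\Delta=r$. Then $\Delta^2/r=\Delta/t\to\phi''(\theta)$.
\end{proof}

\subsection{Error of the trimmed sample mean}
For $\theta\in\Theta$, let $\Delta_\pm(\theta)$ be the largest value of $|\eta(\theta\pm t)-\eta(\theta)|$ over all $t\ge0$ such that $\theta\pm t\in\Theta$ and $t|\eta(\theta\pm t)-\eta(\theta)|\le k/n$.

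\begin{lemma}\label{L:up}
For $n\ge2k$, $\theta\in\Theta$, and $x\in\cX$,
\[
\E_{\theta,x}(\Pi\hat S_n-\eta(\theta))^2\le15\bigl(\Delta_+(\theta)^2+\Delta_-(\theta)^2\bigr)\le30\,\omega(k/n)^2.
\]
\end{lemma}

\begin{proof}
We bound the positive part of the error. The negative part is handled by changing the signs of $g$ and $\theta$. The function $t\mapsto t(\eta(\theta+t)-\eta(\theta))$ increases from $0$ to $\infty$, so it equals $k/n$ at a unique $t>0$. If $\theta+t\notin\Theta$, then $\eta(\theta)+\Delta_+$ is the right end of $\eta(\Theta)$, and the positive part is at most $\Delta_+$. Assume therefore that $\theta+t\in\Theta$, so that $t\Delta_+=k/n$.

Continue the chain for all times, and let $\sigma_y$ be the time of its first visit to $y$. By the strong Markov property,
\[
\prod_{l=\sigma_y}^{\sigma_y+i-1}\frac{W_{\theta+t}(X_{l+1}|X_l)}{W_\theta(X_{l+1}|X_l)},\qquad i=0,1,\dots,
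\]
is a non-negative martingale that starts at $1$. Let $M_y\ge0$ be the logarithm of its supremum. By the maximal inequality, $M_y>u$ has probability at most $e^{-u}$. Hence $\|M_y\|_2\le\sqrt2$, and $M:=\sum_yM_y$ satisfies $\|M\|_2\le\sqrt2\,k$.

On a closed path, the eigenvector factors in \eqref{e:W} cancel. Each piece $[a_i,b_i]$ is a closed path that begins at $\sigma_y$ for $y=X_{b_i}$, and these states are distinct. Summing over the pieces gives
\[
N\bigl(t\hat S_n-\phi(\theta+t)+\phi(\theta)\bigr)\le M.
\]
Since $\phi(\theta+t)-\phi(\theta)\le t\eta(\theta+t)$ and $N\ge n/2$, we obtain
\[
\hat S_n-\eta(\theta)\le\Delta_++\frac{2M}{nt}=\Delta_+\Bigl(1+\frac{2M}k\Bigr).
\]
The map $\Pi$ does not increase the positive part of the error, and $(1+2\sqrt2)^2<15$.
\end{proof}

\section{Lower bounds in the one-parameter case}\label{s4}
\begin{lemma}\label{L:ns}
For all $n\ge1$, $\Rn\ge\dfrac{1}{8e}\,\omega\Bigl(\dfrac1n\Bigr)^2$.
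\end{lemma}

\begin{lemma}\label{L:st}
For all $n\ge1$, $\Rs\ge\dfrac{1}{2300\,k^2}\,\omega\Bigl(\dfrac{\log k}n\Bigr)^2$.
\end{lemma}

Theorem \ref{T3} follows from these two lemmas and Lemma \ref{L:up}, because Lemma \ref{L:mod} gives
\[
\omega(k/n)^2\le4k\,\omega(1/n)^2,\qquad \omega(k/n)^2\le\frac{4k}{\log k}\,\omega\Bigl(\frac{\log k}n\Bigr)^2 .
\]

Both proofs use the two-point inequality. For distributions $P,Q$ and real numbers $a,b$, every estimator satisfies
\begin{equation}\label{e:two}
\E_P(T-a)^2+\E_Q(T-b)^2\ge\frac{(a-b)^2}2\sum\min\{P,Q\}\ge\frac{(a-b)^2}4e^{-D(P\|Q)}.
\end{equation}
The last step is the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Ts}.

\subsection{Non-stationary case}
\begin{proof}[Proof of Lemma \ref{L:ns}]
Take a segment $[\theta,\theta']$ with $t\Delta\le1/n$. By \eqref{e:KL}, some state $x$ satisfies $D(\PP_{\theta,x}\|\PP_{\theta',x})\le1$. Then \eqref{e:two} gives $2\Rn\ge\Delta^2/(4e)$.
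\end{proof}

\subsection{Stationary case}
The preceding argument fails for stationary chains, since $P_\theta$ and $P_{\theta'}$ may be almost singular. We use the following alternative. If one state is likely at two well separated parameters, we compare the chains started there. Otherwise, some short interval uses only a small share of the states, and on that interval $X_1$ carries little information.

\begin{proof}[Proof of Lemma \ref{L:st}]
Fix an estimator $T$, and put $R:=\Rs[T]$. Take a segment $[\theta_0,\theta_0+t]$ with $0<nt\Delta\le\log k$. Put $B:=\lceil\log k\rceil$ and $w:=\Delta/(2B)$. For $b=1,\dots,B$, define
\[
I_b:=\{\theta\mid(2b-2)w\le\eta(\theta)-\eta(\theta_0)\le(2b-1)w\},\qquad
\mu_b(x):=\max_{\theta\in I_b}P_\theta(x).
\]
For $\theta\in I_b$ and $\theta'\in I_{b'}$, we have $|\theta-\theta'|\le t$. So \eqref{e:KL} yields
\begin{equation}\label{e:KLb}
\sum_xP_\theta(x)D(\PP_{\theta,x}\|\PP_{\theta',x})\le\frac{2|b-b'|+1}{2B}\log k .
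\end{equation}

\emph{Case 1: there are $x$ and $b<b'$ with $\mu_b(x)\ge3(b'-b)/(2B)$ and $\mu_{b'}(x)\ge1/B$.}
Let $\theta$ and $\theta'$ attain these two maxima. Then \eqref{e:KLb} gives $D(\PP_{\theta,x}\|\PP_{\theta',x})\le\log k$. Both $P_\theta(x)$ and $P_{\theta'}(x)$ are at least $1/B$, so both mean square errors conditioned on $X_1=x$ are at most $BR$. Since $\eta(\theta')-\eta(\theta)\ge w$, inequality \eqref{e:two} gives $2BR\ge w^2/(4k)$. Using $B^3\le(1+\log k)^3\le4k$, we obtain
\[
R\ge\frac{\Delta^2}{32B^3k}\ge\frac{\Delta^2}{128k^2}.
\]

\emph{Case 2: there are no such $x,b,b'$.}
Fix $x$, and let $b_1<\dots<b_l$ be the indices with $\mu_b(x)\ge1/B$. For $i<l$, we have $\mu_{b_i}(x)<3(b_{i+1}-b_i)/(2B)$, so these terms sum to at most $3/2$. The term with index $b_l$ is at most $1$, and the unlisted terms sum to at most $1$. Thus $\sum_b\mu_b(x)\le7/2$ for every $x$, and some $b$ satisfies
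\[
Z:=\sum_x\mu_b(x)\le\frac{7k}{2B}.
\]
Fix $\theta_*\in I_b$. Let $Q$ be the law of the chain with initial distribution $\mu_b/Z$ and transition matrix $W_{\theta_*}$. The chain rule and \eqref{e:KLb} give $D(\PP_\theta\|Q)\le\log Z+1/2$ for all $\theta\in I_b$.

Now draw $\eta$ uniformly from $\eta(I_b)$, an interval of length $w$. The mutual information between $\eta$ and the data is at most $\sup_{\theta\in I_b}D(\PP_\theta\|Q)$. The conditional differential entropy of $\eta$ given the data is at most that of $\eta-T$, which is at most $\frac12\log(2\pi eR)$. Therefore
\[
\log w-\tfrac12\log(2\pi eR)\le\log Z+\tfrac12,
\]
that is,
\[
R\ge\frac{w^2}{2\pi e^2Z^2}\ge\frac{\Delta^2}{98\pi e^2k^2}\ge\frac{\Delta^2}{2300k^2}.
\]
Taking the supremum over the segments completes the proof.
\end{proof}

\section{Minimax rates in the multi-parameter case}\label{s5}
Let $\Theta=\R^d$. A line parallel to the $j$-th axis is a one-parameter exponential family with generator $g_j$ and expectation parameter $\eta_j$. Let $\Omega(r)$ be the supremum of $\omega(r)$ over all such lines and all $j$. Applying Lemmas \ref{L:up} and \ref{L:st} and inequality \eqref{e:trim} to each coordinate, we obtain
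\begin{equation}\label{e:sand}
\frac{\Omega((\log k)/n)^2}{2300k^2}\le\Rs\le\Rn[S_n]\le60d\,\Omega(k/n)^2+O(n^{-2}).
\end{equation}
Both $\Rn$ and $\Rs[S_n]$ lie between the two middle terms. Lemma \ref{L:mod} (2) also gives
\begin{equation}\label{e:lim}
\lim_{r\to0}\frac{\Omega(r)^2}r=\sup_{j,\theta}\frac{\partial^2\phi}{(\partial\theta^j)^2}(\theta)\in(0,\infty].
\end{equation}

\subsection{Existence of the exponent}
Let $K$ be a subfield of $\R$. We call a function \emph{$K$-definable} when its graph is described by a first-order formula over $\R$ built from real constants, $+$, $\cdot$, $<$, and the power functions $z\mapsto z^a$ ($z>0$) with $a\in K$. Derivatives of definable functions, and finite suprema of definable families of sets, are again definable. We use the following result.

\begin{proposition}[Miller \cite{Mi}]\label{P:M}
Let $f:(0,\infty)\to\R$ be $K$-definable. Then either $f(z)=0$ for all large $z$, or there are $a\in K$ and $c\ne0$ such that $f(z)/z^a\to c$ as $z\to\infty$.
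\end{proposition}

Substituting $1/z$ gives the same statement as $z\to0$.

\begin{proof}[Proof of Theorem \ref{T1}]
Let $K$ be generated by the values of the $g_j$, and use the coordinates $z_j=e^{\theta^j}$. The entries $A(x|x')\prod_jz_j^{g_j(x,x')}$ of $\overline W_\theta$ are $K$-definable. The Perron--Frobenius eigenvalue, the normalized eigenvector, and the stationary distribution are the unique positive solutions of polynomial equations in these entries. So $\eta=\E_\theta\,g(X_2,X_1)$ is a $K$-definable function of $z$.

The length $t$ of a segment is a logarithm in these coordinates, but $e^t$ is a ratio of two coordinates. Hence the function $\tilde\Omega$, defined like $\Omega$ with the constraint $(e^t-1)\Delta\le r$, is $K$-definable. We have $t\le e^t-1$ always, and $e^t-1\le2t$ for $t\le1$. A segment with $t>1$ and $t\Delta\le r$ has $\Delta\le r$. Thus
\[
\tilde\Omega(r)\le\Omega(r)\le\max\{r,\tilde\Omega(2r)\}.
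\]
By \eqref{e:lim}, $\Omega(r)\ge c\sqrt r>r$ for some $c>0$ and all small $r$. Proposition \ref{P:M}, applied to $\tilde\Omega^2$, now gives $\Omega(r)^2\asymp r^\alpha$ as $r\to0$, with $\alpha\in K$. The lower bound just used shows $\alpha\le1$, and the boundedness of $\eta$ shows $\alpha\ge0$. The four rates follow from \eqref{e:sand}. By \eqref{e:lim}, $\alpha=1$ exactly when the diagonal of the positive definite matrix $\nabla^2\phi$ is bounded, that is, when the matrix is bounded.

Let $d=1$. The function $\phi''=z\,d\eta/dz$ is positive and $K$-definable, so it has limits in $[0,\infty]$ as $\theta\to\pm\infty$. It is integrable in $\theta$ because $\eta$ is bounded. Hence both limits vanish, $\phi''$ attains its maximum, and $\alpha=1$.

It remains to prove \eqref{e:d1}. Separating the cases $t\le1$ and $t>1$ in the definition of $\Delta_\pm$, we get
\[
\Delta_\pm(\theta)^2\le\frac kn\max_{|\theta'-\theta|\le1}\phi''(\theta')+\frac{k^2}{n^2}.
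\]
Lemma \ref{L:up} and \eqref{e:trim} then give, uniformly in $\theta$,
\[
n\E_\theta(S_n-\eta(\theta))^2\le60k\max_{|\theta'-\theta|\le1}\phi''(\theta')+O(1/n).
\]
The first term on the right is below $\max\phi''$ outside a compact set. On that compact set we use \cite[Lemma 6.2]{HW}, which bounds the left side by $\bigl(\sqrt{\phi''(\theta)}+2(\hat V_\theta/n)^{1/2}\bigr)^2$ for a continuous function $\hat V_\theta$. Hence $\limsup n\Rs[S_n]\le\max\phi''$.

By \cite[Lemma 6.1]{HW}, the Fisher information of $\{\PP_\theta\}$ is $n\phi''(\theta)+J^1_\theta$, where $J^1_\theta$ is that of $\{P_\theta\}$. For a smooth compactly supported prior density $p$ with finite Fisher information, the van Trees inequality \cite{GL} gives
\[
\Rs\ge\frac{(\int\phi''p\,d\theta)^2}{n\int\phi''p\,d\theta+O(1)}.
\]
Taking $p$ concentrated near a maximizer of $\phi''$ shows $\liminf n\Rs\ge\max\phi''$.
\end{proof}

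\subsection{Families with a prescribed exponent}
\begin{example}\label{ex4}
Fix $\alpha\in[0,1]$. Divide $\cX=\{+,-,0,*\}$ into the classes $\{+,-\}$ and $\{0,*\}$. Let $A(x|x')=1/2$ for $x\in\{+,-\}$ and $A(x|x')=1$ for $x\in\{0,*\}$. Define
\begin{align*}
g_1(x,x')&:=1\{x=+\}-1\{x=-\},\\
g_2(x,x')&:=\alpha\,1\{x=*\}+1\{x\text{ and }x'\text{ lie in different classes}\}.
\end{align*}
The averages of $(g_1,g_2)$ on the loop at $+$, the loop at $-$, and the two-cycle through $+$ and $0$ are $(1,0)$, $(-1,0)$, and $(1/2,1)$. These points are not collinear, while $f(x)-f(x')+c$ has average $c$ on every closed path. So the generator is linearly independent. The matrix $\overline W_\theta$ is a positive diagonal matrix times a positive symmetric matrix. Hence $W_\theta$ is positive and reversible.
\end{example}

\begin{lemma}\label{L:ex}
For $0<r\le1$, Example \ref{ex4} satisfies $\Omega(r)^2\le64r^\alpha$ and $\Omega(10r)^2\ge r^\alpha/16$.
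\end{lemma}

Together with \eqref{e:sand}, this proves the first statement of Theorem \ref{T2}. If $\alpha$ is rational, multiplying $g_2$ by its denominator makes the generator integer-valued and only rescales $\eta_2$. Conversely, integer-valued generators have rational exponents by Theorem \ref{T1}. This proves the second statement.

\begin{remark}
The mechanism is as follows. Write $\theta=(s,\tau)$, and let $\gamma=e^\tau$ be small. The two classes have growth rates $\cosh s$ and $1+\gamma^\alpha$, which cross at $s\asymp\gamma^{\alpha/2}$. At the crossing, $\eta_1$ changes by about $\gamma^{\alpha/2}$, while the chain changes class about once in $1/\gamma$ steps. For $\gamma\asymp1/n$, the data cannot reveal the long-run proportions of the two classes.
\end{remark}

\begin{proof}[Proof of Lemma \ref{L:ex}]
Write $\theta=(s,\tau)$, and put
\[
\gamma:=e^\tau,\quad\delta:=\gamma^\alpha,\quad y:=\frac\delta{1+\delta},\quad
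u:=\frac12\log\frac{\cosh s}{1+\delta},\quad\rho:=\sqrt{\sinh^2u+\gamma^2}.
\]
On vectors that are constant on each class, $\overline W_\theta^{\,T}$ acts as
$\left(\begin{smallmatrix}\cosh s&\gamma(1+\delta)\\ \gamma\cosh s&1+\delta\end{smallmatrix}\right)$.
Its larger eigenvalue gives
\[
\phi=\tfrac12\log\cosh s+\tfrac12\log(1+\delta)+\Psi(u,\tau),\qquad\Psi(u,\tau):=\log(\cosh u+\rho).
\]
The partial derivatives of $\Psi$ satisfy
\begin{gather*}
\Psi_u=\frac{\sinh u}\rho\in[-1,1],\qquad
\Psi_\tau=\frac{\gamma^2}{\rho(\cosh u+\rho)}\in[0,\min\{1,\gamma\}],\\
\Psi_{uu}=\frac{\gamma^2\cosh u}{\rho^3}\le1+\frac1\rho,\qquad
|\Psi_{u\tau}|=\frac{\gamma^2|\sinh u|}{\rho^3}\le1,\qquad\Psi_{\tau\tau}\le2\Psi_\tau\le2 .
\end{gather*}
Since $\partial u/\partial s=\frac12\tanh s$ and $\partial u/\partial\tau=-\frac12\alpha y$, it follows that
\begin{align}
\eta_1&=\frac{1+\Psi_u}2\tanh s,&\frac{\partial\eta_1}{\partial s}&\le2+\frac{\tanh^2s}{4\rho},\label{e:eta1}\\
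\eta_2&=\frac{1-\Psi_u}2\alpha y+\Psi_\tau,&\frac{\partial\eta_2}{\partial\tau}&\le4+\frac{y^2}{4\rho}\le4+\frac\delta\gamma.\label{e:eta2}
\end{align}

\emph{Upper bound.} We claim that every segment parallel to an axis satisfies
\begin{equation}\label{e:claim}
\Delta\le4t+4\min\{\sqrt\delta,\ t\delta/\gamma\},
\end{equation}
where $\gamma$ and $\delta$ are evaluated at its right end.

For the $s$-direction, consider the interval $J:=\{s\mid\tanh^2s<4\delta\}$. Outside $J$, the inequality $\log\cosh s\ge\frac12\tanh^2s$ gives
\[
\rho\ge u\ge\tfrac14\tanh^2s-\tfrac12\delta\ge\tfrac18\tanh^2s,
\]
so $\partial\eta_1/\partial s\le4$. Inside $J$, \eqref{e:eta1} gives $|\eta_1|\le2\sqrt\delta$ and $\partial\eta_1/\partial s\le2+\delta/\gamma$. These bounds imply \eqref{e:claim}.

For the $\tau$-direction, we have $0\le\eta_2\le y+\min\{1,\gamma\}\le2\min\{1,\sqrt\delta\}$. So $\Delta\le2\min\{1,\sqrt\delta\}$, which proves \eqref{e:claim} when $t\ge1$. When $t<1$, the ratio $\delta/\gamma$ varies by a factor of at most $e$ along the segment. Then \eqref{e:eta2} also gives $\Delta\le4t+et\delta/\gamma$, and \eqref{e:claim} follows.

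Suppose now that $t\Delta\le r\le1$. If $\Delta\le8t$, then $\Delta^2\le8r\le8r^\alpha$. Otherwise \eqref{e:claim} gives $\Delta\le8\min\{\sqrt\delta,t\delta/\gamma\}$, and therefore
\[
\Delta^2\le64\min\{\gamma^\alpha,\ r\gamma^{\alpha-1}\}\le64r^\alpha .
\]
The last step uses the first term for $\gamma\le r$ and the second for $\gamma>r$.

\emph{Lower bound.} Fix $\gamma=r\le1$. Let $0<s_0<s_1$ be the points at which $u=0$ and $\sinh u=\gamma$, respectively. Then $\Psi_u$ equals $0$ at $s_0$ and $1/\sqrt2$ at $s_1$. The number $a:=\tanh s_0$ satisfies $a^2=1-(1+\delta)^{-2}\ge\delta/2\ge\gamma/2$. By \eqref{e:eta1}, the segment $[s_0,s_1]$ has
\[
\Delta^2\ge a^2/8\ge r^\alpha/16,\qquad\Delta\le\tanh s_1\le a+t.
\]
On this segment $\partial u/\partial s\ge a/2$ and $u\le\gamma$, so $t\le2\gamma/a$. Hence $t\Delta\le2\gamma+4\gamma^2/a^2\le10r$.
\end{proof}

\section{Families attaining the largest gain}\label{s6}
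In this section, $m\le n$ is a large integer and $q:=m/(4n)\le1/4$.

\subsection{Non-stationary case}
\begin{example}\label{exC}
Arrange the states $1,\dots,2m$ on a cycle. Let $A(x'|x')=1-q$ and $A(x'+1|x')=q$, with all other entries zero. Let $g(x,x')=1$ for $x'\le m$ and $g(x,x')=-1$ for $x'>m$. We denote the function $\phi$ of this family by $\psi$, and put $\lambda:=e^{\psi(\theta)}$.

By \eqref{e:W}, the chain advances with probability $p_\pm=1-(1-q)e^{\pm\theta}/\lambda$ on the half where $g=\pm1$. Multiplying the advance probabilities around the cycle gives $p_+p_-=q^2/\lambda^2$. The stationary distribution is proportional to $1/p_\pm$. Hence
\begin{equation}\label{e:cyc}
\lambda=(1-q)\cosh\theta+\sqrt{(1-q)^2\sinh^2\theta+q^2},\qquad\eta=\frac{p_--p_+}{p_-+p_+}.
\end{equation}
\end{example}

The sample mean depends on where the chain happens to be. The parameter, on the other hand, can be read from the speed of the chain on either half.

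\begin{lemma}\label{L:F}
There is a function $F:[0,1]\to[-1,1]$, depending only on $q$, such that $\eta=F(p_+)=-F(p_-)$ for all $\theta$, and
\[
|F(p)-F(p')|\le64q^{-1/2}|\sqrt p-\sqrt{p'}|.
\]
\end{lemma}

The proof is given in Appendix \ref{sB}.

\begin{proof}[Proof of Theorem \ref{T4} (1)]
Use Example \ref{exC} with $m=\lfloor k/2\rfloor$. Let $\mathcal A$ be the event that $X_1\le\lceil m/2\rceil$ and the chain advances at most $m/2$ times. At $\theta=0$, the stationary distribution is uniform, and the number of advances is independent of $X_1$ with mean $m/4$. So Markov's inequality gives
\begin{equation}\label{e:A}
\PP_0(\mathcal A)\ge1/8.
\end{equation}
On $\mathcal A$ the chain stays in the first half, and $S_n=\hat S_n=1$. Since $\eta(0)=0$, both estimators have risk at least $1/8$.

To construct a better estimator, put $n':=\lceil n/2\rceil$. In the infinitely continued chain, let $\hat p_\pm$ be the proportion of advances among the first $n'$ transitions that start in the half where $g=\pm1$. By the strong Markov property, $n'\hat p_\pm$ is binomial with parameters $n'$ and $p_\pm$ for every initial state. Therefore
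\[
\E_{\theta,x}\bigl(\sqrt{\hat p_\pm}-\sqrt{p_\pm}\bigr)^2\le\E_{\theta,x}(\hat p_\pm-p_\pm)^2/p_\pm\le1/n'.
\]
At least $n'$ of the $n$ observed transitions start in the same half. Let $T=F(\hat p_+)$ if this holds for the first half, and $T=-F(\hat p_-)$ otherwise. The squared error of $T$ is at most the sum of the squared errors of the two candidates. Lemma \ref{L:F} then gives
\[
\Rn[T]\le\frac{2\cdot64^2}{qn'}\le\frac{2^{16}}m .\qedhere
\]
\end{proof}

\subsection{Stationary case}
We join the cycle to a second system whose initial state encodes the fine position of $\theta$. The following lemma, proved in Appendix \ref{sB}, describes a weak joining.

Take two one-parameter exponential families on disjoint sets, with matrices $\overline W^{(i)}_\theta$, functions $\phi_i$, and stationary laws $\PP^{(i)}_\theta$, $i=1,2$. For $\kappa>0$, consider the matrix that has these two diagonal blocks and has $\kappa$ in every entry between the blocks. It is irreducible and has the form \eqref{e:bar}, with $g=0$ between the blocks. We denote its stationary law and expectation parameter by $\PP^\kappa_\theta$ and $\eta^\kappa(\theta)$.

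\begin{lemma}\label{L:join}
Fix $n$, and let $\kappa_l\to0$ and $\theta_l\to\theta\in\R$. Along a subsequence,
\[
\PP^{\kappa_l}_{\theta_l}\to w_1\PP^{(1)}_\theta+w_2\PP^{(2)}_\theta,\qquad
\eta^{\kappa_l}(\theta_l)\to w_1\phi_1'(\theta)+w_2\phi_2'(\theta),
\]
where $(w_1,w_2)$ is a probability vector, and $w_i>0$ only if $\phi_i(\theta)=\max\{\phi_1(\theta),\phi_2(\theta)\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T4} (2)]
Put $m=\lfloor(k-2)/6\rfloor$ and
\[
\Theta:=[0,\sqrt q\,]\subset[0,1/2],\qquad a:=\frac{\sqrt q}4,\qquad h:=\frac{20\sqrt{\log m}}{m\sqrt n}.
\]
The ratio $\sqrt q/h=m^{3/2}/(40\sqrt{\log m})$ does not depend on $n$. We choose $k_0$ so that $m\ge4$ and $4<\sqrt q/h\le m^2$.

\emph{First block.} Take Example \ref{exC}, multiply $A$ by $e^{h^2/8}$, and multiply $g$ by $a$. Then $\phi_1(\theta)=h^2/8+\psi(a\theta)$. For $|t|\le1$, \eqref{e:cyc} gives
\[
0\le\psi(t)\le\cosh t-1+\frac{\sinh^2t}{2q}\le\frac{2t^2}q.
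\]
So $0\le\phi_1(\theta)-\phi_1(0)\le\theta^2/8$ for $|\theta|\le1$. The function $\phi_1$ is even and convex, and thus $0\le\theta\phi_1'(\theta)\le\phi_1(2\theta)-\phi_1(0)$. On $\Theta$ we obtain
\begin{equation}\label{e:b1}
\phi_1(\theta)\le(h^2+\theta^2)/8,\qquad0\le\phi_1'(\theta)\le\theta/2 .
\end{equation}

\emph{Second block.} Let $V$ be the disjoint union of the residue classes modulo $m$ and those modulo $m+1$. For $0\le j<m(m+1)$, let the edge $e_j$ join $j\bmod m$ to $j\bmod(m+1)$. By the Chinese remainder theorem, this lists each edge of the complete bipartite graph once. For $L>0$, let $G_\theta$ be the symmetric matrix on $V$ whose entry on $e_j$ is
\[
\exp\bigl(L(js-j^2/2)\bigr)=e^{Ls^2/2}e^{-L(j-s)^2/2},\qquad s:=\theta/h,
\]
and whose other entries vanish. Let $\nu_\theta$ be its Perron--Frobenius eigenvalue, and let $\xi_\theta$ be the positive eigenvector of Euclidean norm $1$.

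For $\theta\in\Theta$, call a vertex \emph{good} if it is an end of some $e_j$ with $|j-s|<1$. Some $j$ satisfies $|j-s|\le1/2$, and $\nu_\theta$ is at least every entry of $G_\theta$. So $\nu_\theta\ge e^{Ls^2/2-L/8}$. If $z$ is not good, the eigenvector equation and the Cauchy--Schwarz inequality give $\xi_\theta(z)^2\le(m+1)e^{-3L/4}$. We fix $L$ so large that the vertices that are not good have total $\xi_\theta^2$-mass at most $m^{-3}$ for all $\theta\in\Theta$.

The second block has the state space $V\times\{-1,1\}$ and the matrix
\[
\overline W^{(2)}_\theta(z,y|z',y'):=(I+\varepsilon G_\theta)(z|z')\,\frac{e^{\theta y}}2 .
\]
It is irreducible and has the form \eqref{e:bar}. Its generator is $y$ when $z=z'$, and $y+Lj/h$ when $\{z,z'\}=e_j$. Write its states as $X_i=(Z_i,Y_i)$. Under $\PP^{(2)}_\theta$, the $Y_i$ are independent with mean $\tanh\theta$, and $Z_1$ has the distribution $\xi_\theta^2$. Also,
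\[
\phi_2(\theta)=\log\cosh\theta+\log(1+\varepsilon\nu_\theta)\ge\theta^2/4\qquad(\theta\in\Theta).
\]
We fix $\varepsilon>0$ so small that $\phi_2(0)<h^2/8$ and $|\phi_2'(\theta)-\tanh\theta|\le h$ on $\Theta$. With \eqref{e:b1}, this gives
\begin{equation}\label{e:dom}
\phi_1(0)>\phi_2(0),\qquad\phi_1(\theta)<\phi_2(\theta)\quad\text{for }h<\theta\le\sqrt q .
\end{equation}
We join the two blocks with a small $\kappa$. The resulting family has $2m+2(2m+1)\le k$ states.

\emph{Risk of the sample mean.} Let $\kappa\to0$. By \eqref{e:dom} and Lemma \ref{L:join},
\[
\PP^\kappa_0\to\PP^{(1)}_0,\qquad\eta^\kappa(0)\to0,\qquad\eta^\kappa(\sqrt q)\to\phi_2'(\sqrt q)\ge\sqrt q/2-h>a.
\]
So, for small $\kappa$, the function $\eta^\kappa$ is not constant, which shows that the generator is linearly independent, and $a\in\eta^\kappa(\Theta)$. On the paths in the first block that belong to $\mathcal A$, we have $\Pi S_n=\Pi\hat S_n=a$. By \eqref{e:A},
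\begin{equation}\label{e:bad}
\liminf_{\kappa\to0}\min\{\Rs[\Pi S_n],\Rs[\Pi\hat S_n]\}\ge\frac{a^2}8=\frac m{512n}.
\end{equation}

\emph{A better estimator.} Put $T:=0$ unless the whole path lies in the second block. If it does, let $\bar Y:=\frac1n\sum_{i=1}^nY_i$, and let $\tilde\theta\in\Theta$ minimize $|\tanh\tilde\theta-\bar Y|$. Let $\hat\jmath$ be an integer in the residue class $Z_1$ that is nearest to $\tilde\theta/h$. Let $\hat\theta$ be the point of $\Theta$ nearest to $\hat\jmath h$, and put $T:=\tanh\hat\theta$.

The derivative of $\tanh$ is at least $1/2$ on $\Theta$. So Hoeffding's inequality gives
\[
\PP^{(2)}_\theta\bigl(|\tilde\theta-\theta|\ge mh/4\bigr)\le2e^{-nm^2h^2/128}\le2m^{-3}.
\]
Suppose that this event fails and that $Z_1$ is good. Then the class $Z_1$ contains an integer $j$ with $|j-\theta/h|<1$, and $|j-\tilde\theta/h|<1+m/4\le m/2$. Hence $\hat\jmath=j$ and $|T-\tanh\theta|\le h$. In every case $|T-\tanh\theta|\le\sqrt q$. Therefore
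\[
\E^{(2)}_\theta(T-\tanh\theta)^2\le h^2+3qm^{-3}\le2h^2 .
\]

Consider any limit in Lemma \ref{L:join} with $\theta\in\Theta$. If $w_1>0$, then $\theta\le h$ by \eqref{e:dom}. In that case both $\phi_1'(\theta)$ and the value $T=0$ taken on the first block are within $h$ of $\tanh\theta$. Thus the limit of the expectation parameter is always within $h$ of $\tanh\theta$, and the limit of the mean square error is at most $2\cdot2h^2+2h^2$. Since $\Theta$ is compact and $T$ does not depend on $\kappa$,
\begin{equation}\label{e:good}
\limsup_{\kappa\to0}\Rs[T]\le6h^2=\frac{2400\log m}{m^2n}.
\end{equation}
For sufficiently small $\kappa$, \eqref{e:bad} and \eqref{e:good} give a ratio of at least an absolute constant times $m^3/\log m$.
\end{proof}

\section{Conclusion}
The sample mean has the minimax rate over every exponential family of finite transition matrices. That rate is a pure power of $n$, and with two parameters its exponent can be any number in $[0,1]$. For one parameter in a closed interval and $n\ge2k$, the largest possible gain over the trimmed and projected sample mean has order $k$ in the non-stationary case and $k^3/\log k$ in the stationary case.

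Three questions are not settled here. Our stationary extremal family uses a compact interval, and we have not proved that the order $k^3/\log k$ is attained with $\Theta=\R$. The proof of Theorem \ref{T1} gives no formula for $\alpha$ in terms of the transition graph. Finally, apart from intervals, we have not treated the curved exponential families of \cite{HW}.

\appendix
\section{Relation with earlier work}\label{sA}
\emph{Sample means of Markov chains.} The efficiency theorems of \cite{HW} fix the parameter, and their lower bounds concern unbiased estimators. The finite-length tail bounds of Watanabe and Hayashi \cite{WH} contain Perron--Frobenius eigenvectors. Moulos and Anantharam \cite{MA} considered $d=1$ and $g(x,x')=f(x)$. They assumed that the sets of maximizers and of minimizers of $f$ are each irreducible and reachable in one step from every other state. Under these conditions, they bounded the eigenvector ratios and $\phi''$ uniformly in $\theta$. The uniform upper bound $O(1/n)$ for such families follows from their estimates. Theorem \ref{T1} needs no condition on the support beyond irreducibility, and Theorem \ref{T2} shows that even positivity does not give this bound when $d=2$.

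\emph{Minimax theory for Markov chains.} Hao, Orlitsky, and Pichapati \cite{HOP} and Wolfer and Kontorovich \cite{WK} estimated the transition matrix under lower bounds on its entries, or on its stationary distribution and spectral gap. Han, Jana, and Wu \cite{HJW} obtained prediction rates without a mixing assumption. Bensimon, Kontorovich, and Wolfer \cite{BKW} recently gave estimation bounds without such an assumption, for the R\'enyi divergence rate of order $1/2$. Their bounds match up to logarithmic factors for the set of all positive matrices. These losses differ from the error of the expectation parameter, and the results do not give its rate in a specified exponential family.

\emph{Moduli of continuity.} For independent observations, the comparison of a minimax risk with a modulus goes back to Donoho and Liu \cite{DL}, who assumed a power law for the modulus. In Theorem \ref{T1} the power law is a conclusion, obtained from Miller's theorem. Juditsky and Nemirovski \cite{JN} and Polyanskiy and Wu \cite{PW} treated exponential families of distributions, and showed that affine estimators are optimal within absolute constants. The laws $\PP_\theta$ do not in general form an exponential family with statistic $S_n$, because of the boundary factors from \eqref{e:W}. Theorems \ref{T3} and \ref{T4} quantify the effect of these factors on the sample mean.

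\emph{Tools.} The cutting of the trajectory is a time-reversed loop erasure \cite{La}. The use of return times to remove the boundary terms from a Markov likelihood is classical; see Stefanov \cite{St}. Case 2 of Lemma \ref{L:st} combines the Shannon lower bound \cite{CT} with Shtarkov's normalized maximum likelihood distribution \cite{Sh}. The function $\Psi$ is, up to normalization, the free energy of the one-dimensional Ising model. Example \ref{exC} uses the regularity of a long series of identical phases, as in Aldous and Shepp \cite{AS}. Locating a real number by a coarse measurement and a residue is the principle of the vernier and of residue codes \cite{FBB}.

\section{Proofs of Lemmas \ref{L:F} and \ref{L:join}}\label{sB}
\begin{proof}[Proof of Lemma \ref{L:F}]
Put $\beta:=q/(1-q)\in[q,1]$. The formulas for $p_\pm$ give $p_+p_-=\beta^2(1-p_+)(1-p_-)$. Hence $p_+/p_-=f(p_+)$ and $p_-/p_+=f(p_-)$, where
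\[
f(p):=p+\frac{p^2}{\beta^2(1-p)},\qquad f'(p)=1+\frac{p(2-p)}{\beta^2(1-p)^2}.
\]
Define $F:=(1-f)/(1+f)$, with the continuous extension $F(1)=-1$. Then \eqref{e:cyc} gives $\eta=F(p_+)=-F(p_-)$. The absolute value of the derivative of $F$ with respect to $\sqrt p$ is
\[
\ell(p)=\frac{4\sqrt p\,f'(p)}{(1+f(p))^2}.
\]

For $p\le1/2$, we have $pf'\le3f$, so $\ell\le12f/(\sqrt p\,(1+f)^2)$. If $p\ge\beta$, this is at most $3/\sqrt\beta$. If $p\le\beta$, then $f\le3p/\beta$, and it is at most $36/\sqrt\beta$.

For $p\ge1/2$, we have $f\ge1/(4\beta^2(1-p))$. So $f'\le1+16\beta^2f^2\le16(1+f)^2$, and $\ell\le64$. In all cases $\ell\le64/\sqrt q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:join}]
Let $Q_l$ be the distribution of $(X_2,X_1)$ under $\PP^{\kappa_l}_{\theta_l}$. Its two marginals are equal. We pass to a subsequence with $Q_l\to Q$. Write $H(Q):=-\sum Q(x,x')\log Q(x|x')$ for the conditional entropy, which is continuous in $Q$. Let $\overline W_l$ be the joined matrix, and let $e^{\varphi_l}$ be its Perron--Frobenius eigenvalue. Monotonicity of this eigenvalue and the $Q_l$-average of the logarithm of \eqref{e:W} give
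\begin{equation}\label{e:var}
\max_i\phi_i(\theta_l)\le\varphi_l=H(Q_l)+\sum_{x,x'}Q_l(x,x')\log\overline W_l(x|x').
\end{equation}
The entries between the blocks contribute their total $Q_l$-mass times $\log\kappa_l$, and all other terms are bounded. Hence this mass tends to zero. So $Q=w_1Q^{(1)}+w_2Q^{(2)}$, where $Q^{(i)}$ is a distribution with equal marginals on the support of the $i$-th block.

We drop the non-positive contribution of $\log\kappa_l$ in \eqref{e:var} and take the limit. Using \eqref{e:W} within each block, we obtain
\[
\max_i\phi_i(\theta)\le\sum_iw_i\bigl(\phi_i(\theta)-D_i\bigr),\qquad
D_i:=\sum_{x,x'}Q^{(i)}(x,x')\log\frac{Q^{(i)}(x|x')}{W^{(i)}_\theta(x|x')}\ge0 .
\]
Thus $w_i>0$ implies that $\phi_i(\theta)$ is maximal and that $D_i=0$. In this case the marginal of $Q^{(i)}$ is invariant under $W^{(i)}_\theta$. By irreducibility, $Q^{(i)}$ is the stationary two-observation distribution of that block.

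The convergence of $\eta^{\kappa_l}(\theta_l)=\sum Q_l\,g$ follows at once. For a path whose states all have positive limiting stationary mass, the initial probability and the transition probabilities converge. The probability of any other path is at most the stationary mass of each of its states, so it tends to zero. This proves the convergence of the laws.
\end{proof}

\end{document}
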